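\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\umed}{\operatorname{umed}}

\begin{document}

\title{Estimators with smallest maximum bias for families of distributions on the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a family $F_\theta$ on the nonnegative integers with monotone score, Maronna and Yohai showed that matching uniform medians minimizes the gross-error sensitivity among M-estimators. We treat the corresponding problem for the exact maximum bias, among all estimators, for analytic families. We prove that there is an estimator whose maximum bias cannot be reduced at any contamination rate below $1/2$ without an increase at least as large at smaller rates. For small rates, and outside a countable set of $\theta$, all estimators with this property have the same maximum bias, given exactly by an alternating series. No estimator stays strictly below this series for all small rates, except at countably many $\theta$. The uniform median estimator is optimal to first order, but it is inadmissible. We give a corrected version with the same asymptotic variance, whose maximum bias is never larger and attains the series. The Poisson family is worked out as an example.
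\end{abstract}

\section{Introduction}

Let $F_\theta$ be a one-parameter family on $Z_0=\{0,1,\dots\}$, with densities $p(k,\theta)$ and score $\psi_0(k,\theta)=\partial\log p(k,\theta)/\partial\theta$. Suppose that the observations are i.i.d.\ with a distribution in
\[
N_\eps(\theta)=\{(1-\eps)F_\theta+\eps H: H\text{ a distribution on }Z_0\},
\]
where the rate $\eps\in[0,1/2)$ is unknown. An \emph{estimator} is any sequence $T=(T_n)$ of real, possibly randomized, functions of the sample. Its \emph{maximum bias} is
\[
B_T(\theta,\eps)=\inf\{d\ge0:\ \mathrm P_G(|T_n-\theta|>d)\to0\text{ for all }G\in N_\eps(\theta)\}.
\]

For smooth M-estimators, the slope of $B_T$ at $\eps=0$ is the gross-error sensitivity (GES) of Hampel (1974). Maronna and Yohai (2019) proved that if $\psi_0$ is monotone, the M-estimator with smallest GES is the one that equates the uniform medians of the sample and of the model. We call it $U$. They point out that this does not imply any optimality of the bias itself. Influence functions with smallest supremum are also studied by Rieder (1994) and, for the binomial and Poisson families, by Kohl (2005). These results are also of first order, and concern asymptotically linear estimators.

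For symmetric unimodal location families, Huber (1964) showed that the median minimizes the maximum bias among equivariant estimators for every $\eps$. He and Simpson (1993) gave a lower bound that needs no equivariance. Minimum distance estimators come within a constant factor of it (see also Donoho and Liu 1988). For discrete exponential families, He and Simpson also showed that the estimator based on the proportion of zeros has minimax bias when the median of the model is zero. We know of no exact solution for these families when the median is positive. The recent results of Cho et al.\ (2025) for binomial and Poisson data with unknown $\eps$ give optimal rates up to constants.

Here we minimize $B_T$ itself over all estimators, keeping the priority that the GES gives to small contamination rates. Section \ref{secU} computes the maximum bias of $U$. Section \ref{secOpt} shows that optimal estimators exist, gives their exact bias for small $\eps$, and exhibits an estimator that dominates $U$. Asymptotic distributions are found in Section \ref{secAs}, and the Poisson family is treated in Section \ref{secPo}. The longer proofs are collected in Section \ref{secApp}.

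\section{The bias of the uniform median estimator}\label{secU}

Let $\Theta=[0,\omega)$ with $0<\omega\le\infty$. The following conditions are assumed throughout.

\begin{description}
\item[A1] For each $k$, $p(k,\cdot)$ is continuous on $\Theta$, and is positive and real analytic on $(0,\omega)$.
\item[A2] For $\theta>0$, $\psi_0(k,\theta)$ is strictly increasing in $k$ and has mean zero.
\item[A3] $p(0,0)=1$, and $F_\theta(k)\to0$ as $\theta\to\omega$ for each $k$.
\end{description}

They hold for the Poisson and geometric families and for the negative binomial family with known index, each parametrized by its mean. By A2, $p(k,v)/p(k,u)$ is strictly increasing in $k$ for $0<u<v$. Hence $F_\theta(k)$ is strictly decreasing in $\theta$. By Scheff\'e's lemma, $\theta\mapsto p(\cdot,\theta)$ is continuous in $\ell^1$.

For a distribution $G$ on $Z_0$ put
\[
K=k_0(G)=\min\{k:G(k)\ge1/2\},\quad a=G(K-1),\quad c=1-G(K),\quad b=1-a-c.
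\]
The uniform median of $G$ is the median of its convolution with the uniform distribution on $[-1/2,1/2]$. It equals
\[
\umed(G)=K+\frac{c-a}{2b}\in(K-1/2,\,K+1/2].
\]
The function $g(\theta)=\umed(F_\theta)$ is an increasing homeomorphism of $\Theta$ onto $[0,\infty)$, and $U(G)=g^{-1}(\umed(G))$. A functional is identified with the estimator obtained by evaluating it at the empirical distribution $F_n$.

For fixed $K$ and $\theta>0$ define
\[
L(\theta)=\sum_{k<K}\frac{p(k,\theta)}{p(K,\theta)},\qquad R(\theta)=\sum_{k>K}\frac{p(k,\theta)}{p(K,\theta)}.
\]
Then
\begin{equation}
1+L+R=\frac1{p(K,\theta)},\qquad L'+R'=-\frac{\psi_0(K,\theta)}{p(K,\theta)},\label{LR}
\end{equation}
and both functions are analytic on $(0,\omega)$. Every term of $R$ has a positive derivative, so $R'>0$. Likewise $L'<0$ if $K\ge1$, while $L=0$ if $K=0$. The open intervals
\[
I_K=\{\theta>0:F_\theta(K-1)<1/2<F_\theta(K)\}
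\]
cover all of $\Theta$ but a countable set. On $I_K$ we have $g=K+(R-L)/2$, and the GES of $U$ is
\[
\gamma(\theta)=\frac1{2p(K,\theta)g'(\theta)}=\frac1{\mathrm E_\theta|\psi_0(X,\theta)-\psi_0(K,\theta)|}.
\]
Expansions will be written in terms of $\tau=\gamma(\theta)\eps/(1-\eps)$.

Call $\mathcal P$ the set of distributions with positive mass at every point of $Z_0$. For $\theta>0$ define
\[
G^-=(1-\eps)F_\theta+\eps\delta_0,\qquad G^+=(1-\eps)F_\theta+\eps\delta_N,
\]
where $\delta_k$ is the point mass at $k$ and $N$ is so large that $(1-\eps)F_\theta(N-1)\ge1/2$.

\begin{lemma}\label{lemMon}
Let the functional $T$ depend only on $(K,a,b,c)$, be weakly continuous at each point of $\mathcal P$, and be nondecreasing on $\mathcal P$ for the stochastic order. Then $B_T(\theta,\eps)=\max_\pm|T(G^\pm)-\theta|$ for $\theta>0$.
\end{lemma}

\textbf{Proof.} By continuity, $B_T$ is the supremum of $|T(G)-\theta|$ over $G=(1-\eps)F_\theta+\eps H$. Such a $G$ lies stochastically between $G^-$ and the distribution $G'$ obtained by moving to $N$ the mass that $H$ puts below $N$. Since $G'$ and $G^+$ have the same $(K,a,b,c)$, we get $T(G^-)\le T(G)\le T(G^+)$.\hfill$\square$

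\medskip
The lemma applies to $U$. Let $K\ge1$ and $s=\eps/((1-\eps)p(K,\theta))$. Whenever $k_0(G^+)=K$, respectively $k_0(G^-)=K$, we have
\begin{equation}
\Big(\frac ab,\frac cb\Big)=
\begin{cases}(L(\theta),\,R(\theta)+s)&\text{for }G^+,\\ (L(\theta)+s,\,R(\theta))&\text{for }G^-.\end{cases}\label{ext}
\end{equation}
For $\theta\in I_K$ and small $\eps$ it follows that $t^\pm=U(G^\pm)$ satisfies $g(t^\pm)=g(\theta)\pm g'(\theta)\tau$. Therefore, locally uniformly in $\theta$,
\begin{equation}
t^\pm=\theta\pm\tau-\frac{g''}{2g'}\tau^2+O(\tau^3),\qquad
B_U(\theta,\eps)=\tau+\frac{|g''|}{2g'}\tau^2+O(\tau^3).\label{BU}
\end{equation}
For $K\ge1$ the zeros of $g''$ in $I_K$ are isolated. Indeed, $R-L\to-\infty$ as $\theta\to0$, so the analytic function $R-L$ is not affine.

\section{Estimators with smallest maximum bias}\label{secOpt}

\subsection{The two-point approach}

Among arbitrary estimators the GES is not a useful criterion. For example, if $q$ is the density of $G$, the median of the ratios $(k+1)q(k+1)/q(k)$, $k=0,2,4$, is Fisher-consistent for the Poisson mean. A point mass alters at most one of these ratios, so the GES is zero. This is why we work with $B_T$.

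Let $\mathcal X=\Theta\times[0,1/2)$. For points $x=(\theta_x,\eps_x)$ and $y=(\theta_y,\eps_y)$ of $\mathcal X$ put
\[
f_x(k)=(1-\eps_x)p(k,\theta_x),\quad W(x,y)=\sum_k\max\{f_x(k),f_y(k)\},\quad D(x,y)=|\theta_x-\theta_y|.
\]
The set $N_{\eps_x}(\theta_x)$ consists of the distributions with density at least $f_x$. Hence the neighborhoods of $x$ and $y$ intersect if and only if $W(x,y)\le1$, which we write as $x\sim y$. Sampling from a common element shows that every estimator satisfies
\begin{equation}
B_T(x)+B_T(y)\ge D(x,y)\quad\text{if }x\sim y.\label{two}
\end{equation}
With $\eps_x=\eps_y$ this is the argument of Huber (1964) and He and Simpson (1993). To first order it gives the constant $1/\mathrm E_\theta|\psi_0|$, which on $I_K$ is smaller than $\gamma(\theta)$ unless $\psi_0(K,\theta)=0$. Sharp bounds will need unequal rates.

No estimator minimizes $B_T$ at all points at once, as constant estimators show. The GES resolves this conflict in favor of small rates, and the following definition does the same for the exact bias. Call $T^\circ$ \emph{bias-optimal} if for every estimator $T$, every $x=(\theta,\eps)\in\mathcal X$ with $\eps>0$, and every $\delta\ge0$,
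\begin{equation}
\begin{gathered}
B_T(x)<B_{T^\circ}(\theta,\eps-)-\delta\quad\text{implies}\\
B_T(y)>B_{T^\circ}(y)+\delta\ \text{ for some }y\sim x\text{ with }\eps_y<\eps.
\end{gathered}\label{opt}
\end{equation}
That is, any gain over $T^\circ$ is paid for in full at a smaller contamination rate. The left limit matters only at the jumps, if any, of the nondecreasing function $B_{T^\circ}(\theta,\cdot)$.

\subsection{The optimal bias}

Call $\theta\in I_K$ \emph{regular} if $K=0$, or if $K\ge1$ and $\psi_0(K,\theta)g''(\theta)\ne0$. By A3, $p(K,\cdot)$ is not constant, so the zeros of $\psi_0(K,\cdot)$ are isolated. Thus the regular points form an open set with countable complement in $\Theta$.

For a regular $\theta\in I_K$ and small $\eps$, put $b=(1-\eps)p(K,\theta)$ and $\theta_0=\theta$, and define $\theta_1,\theta_2,\dots$ by
\begin{equation}
\begin{aligned}
1+L(\theta_j)+R(\theta_{j+1})&=1/b&&\text{if }\psi_0(K,\theta)<0,\\
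1+L(\theta_{j+1})+R(\theta_j)&=1/b&&\text{if }\psi_0(K,\theta)>0.
\end{aligned}\label{chain}
\end{equation}
The steps of this sequence decrease geometrically (Section \ref{appSeries}). Define
\begin{equation}
B^*(\theta,\eps)=\sum_{j=0}^\infty(-1)^j|\theta_{j+1}-\theta_j|.\label{series}
\end{equation}
Our main result is the following.

\begin{theorem}\label{thMain}
Assume A1--A3.

(a) There exists a bias-optimal estimator whose maximum bias is finite on all of $\mathcal X$.

(b) If $\theta_*$ is regular, every bias-optimal estimator has maximum bias exactly equal to $B^*$ in a neighborhood of $(\theta_*,0)$. For regular $\theta\in I_K$ with $K\ge1$,
\begin{equation}
B^*(\theta,\eps)=\tau+Q(\theta)\tau^2+O(\tau^3),\qquad Q=\frac{g''}{2g'}\cdot\frac{L'^2-R'^2}{L'^2+R'^2}.\label{Bexp}
\end{equation}

(c) Let $T$ be any estimator. For all $\theta$ outside a countable set there is a sequence of positive rates $\eps_i\to0$ with $B_T(\theta,\eps_i)\ge B^*(\theta,\eps_i)$.
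\end{theorem}

See Sections \ref{appA} and \ref{appBC} for the proof. The inequality in (c) has no error term. Its exceptional set plays the role of the set of superefficiency in Le Cam (1953).

Since $|Q|<|g''|/(2g')$ when $K\ge1$ and $g''\ne0$, comparing (\ref{BU}) with (\ref{Bexp}) gives:

\begin{corollary}
Every estimator satisfies $\limsup_{\eps\to0}B_T(\theta,\eps)/\eps\ge\gamma(\theta)$ for all but countably many $\theta$. The estimator $U$ attains this bound, but it is not bias-optimal.
\end{corollary}

The first statement extends the optimality theorem of Maronna and Yohai (2019) from M-estimators to all estimators. If the upper limit is continuous in $\theta$, there are no exceptions inside the intervals $I_K$. On $I_0$ the series reduces to its first term, which is the bias of the proportion-of-zeros estimator of He and Simpson (1993).

\subsection{An estimator that dominates $U$}

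The estimator in Theorem \ref{thMain}(a) comes from a compactness argument. The bias $B^*$ can also be attained by correcting $U$ for the misfit of the mass at the median. Given $G$, put
\begin{equation}
t=U(G),\qquad z=\frac12\Big(\frac1b-\frac1{p(K,t)}\Big),\qquad T^*(G)=t+\kappa(t,z).\label{Tstar}
\end{equation}
The function $\kappa$ is constructed in Section \ref{appT}. For $t\in I_K$ with $K\ge1$ and small $z$, its leading term is $A(t)z^2$, where
\[
A=\frac{g''}{g'(L'^2+R'^2)}.
\]

\begin{theorem}\label{thDom}
There is a $C^1$ function $\kappa$ such that $T^*$ is Fisher-consistent, satisfies the hypotheses of Lemma \ref{lemMon}, and has the following properties.

(a) $B_{T^*}(\theta,\eps)\le B_U(\theta,\eps)$ for all $\theta>0$ and all $\eps<1/2$.

(b) $B_{T^*}=B^*$ in a neighborhood of $(\theta_*,0)$ for every regular $\theta_*$.

(c) If $\theta\in I_K$, $K\ge1$ and $g''(\theta)\ne0$, then $B_{T^*}(\theta,\eps)=\tau+Q(\theta)\tau^2+o(\tau^2)$. Hence the inequality in (a) is strict for all small $\eps>0$.
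\end{theorem}

This is proved in Section \ref{appT}.

\medskip
\textbf{Remark.} The range of $\eps$ for which we establish (\ref{series}) depends on $\theta$, and we do not quantify it. For larger $\eps$, Theorem \ref{thMain}(a) still applies, but we have no formula for the optimal bias. We do not claim that it is unique there, or that $T^*$ attains it.

\section{Asymptotics}\label{secAs}

Since $T^*$ is weakly continuous at each $G\in\mathcal P$, we have $T^*(F_n)\to T^*(G)$ a.s.\ under $G$. In particular $T^*$ is strongly consistent at each $\theta>0$. The next result shows that the reduction in bias costs no asymptotic efficiency.

\begin{theorem}\label{thAs}
(a) Let $\theta\in I_K$, and let $a,b,c$ correspond to $F_\theta$. Under $F_\theta$, $n^{1/2}(T^*(F_n)-U(F_n))\to0$ in probability, and
\[
n^{1/2}(T^*(F_n)-\theta)\to_dN\Big(0,\ \gamma(\theta)^2\Big[a+c+\frac{(c-a)^2}b\Big]\Big).
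\]

(b) There is a bias-optimal estimator that has this limit distribution at every $\theta\in\bigcup_KI_K$.
\end{theorem}

See Section \ref{appAs} for the proof.

\section{Application to the Poisson distribution}\label{secPo}

For the Poisson family with mean $\lambda$ we have $\psi_0(K,\lambda)=K/\lambda-1$ and
\[
L=\sum_{j=1}^K\frac{K!}{(K-j)!}\lambda^{-j},\qquad R=\sum_{j\ge1}\frac{K!}{(K+j)!}\lambda^j.
\]
Thus $g'''>0$ on $I_K$. For $K\ge1$, the only points of $I_K$ that can fail to be regular are $\lambda=K$ and at most one zero of $g''$. Differentiation gives
\[
L'=-\frac K\lambda+\Big(1-\frac K\lambda\Big)L,\qquad R'=1+\Big(1-\frac K\lambda\Big)R.
\]

Theorem \ref{thDom}(c) also covers the integer values $\lambda=K\ge1$. By a classical result stated by Ramanujan (see Choi 1994), $1/2=F_K(K-1)+\vartheta_Kp(K,K)$ with $1/3\le\vartheta_K\le1/2$. Hence $K\in I_K$, $g'(K)=1$, $g''(K)=-(1-\vartheta_K)/K$ and $Q(K)=0$, so that
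\[
B_U(K,\eps)=\tau+\frac{1-\vartheta_K}{2K}\tau^2+O(\tau^3),\qquad B_{T^*}(K,\eps)=\tau+o(\tau^2).
\]

Put $e=\eps/(1-\eps)$ and write the maximum bias as $\gamma e+\alpha e^2+o(e^2)$. Table \ref{tab} lists these coefficients, together with the first-order bound obtained from equal rates.

\begin{table}[ht]\centering
\caption{Coefficients of the maximum bias for the Poisson family}\label{tab}
\medskip
\begin{tabular}{rrrrr}\hline
$\lambda$&$1/\mathrm E|\psi_0|$&$\gamma$&$\alpha$ for $U$&$\alpha$ for $T^*$\\\hline
0.8&1.113&1.145&0.888&$-0.470$\\
1.5&1.494&1.585&0.316&$-0.261$\\
5&2.850&2.850&0.537&0\\
5.5&2.917&2.963&0.275&$-0.138$\\
10&3.996&3.996&0.530&0\\\hline
\end{tabular}
\end{table}

The gain over $U$ is of order $\eps^2$, and is therefore numerically small. By Theorem \ref{thMain}(c), no estimator gains more for all small $\eps$, except at countably many $\lambda$.

\section{Appendix: Proofs of results}\label{secApp}

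\subsection{The series $B^*$}\label{appSeries}

Put $\ell=a/b$ and $r=c/b$. For $t=U(G)\in I_K$ we have $r-\ell=R(t)-L(t)$ and $1+\ell+r=1/b$. By (\ref{LR}) and (\ref{Tstar}), this gives
\begin{equation}
\ell=L(t)+z,\qquad r=R(t)+z.\label{coord}
\end{equation}
We call $(t,z)$ the coordinates of $G$, and write $(t^\pm,z^\pm)$ for those of $G^\pm$. For $K\ge1$, (\ref{ext}) and (\ref{BU}) yield
\begin{equation}
z^+=-L'(\theta)\tau+O(\tau^2),\qquad z^-=R'(\theta)\tau+O(\tau^2).\label{zpm}
\end{equation}

\begin{lemma}\label{lemS}
Let $\theta_*\in I_K$ be regular. There are constants $C$ and $\rho<1$ such that the following statements hold near $(\theta_*,0)$.

(i) $B^*$ is well defined and continuous, and $0\le B^*(\theta,\eps)\le C\eps$.

(ii) For $u<v$ close to $\theta_*$ put
\[
b=\frac1{1+L(u)+R(v)},\qquad\eps_u=1-\frac b{p(K,u)},\qquad\eps_v=1-\frac b{p(K,v)}.
\]
Then $\eps_u>0$, $\eps_v\ge0$, $(u,\eps_u)\sim(v,\eps_v)$, and $B^*(u,\eps_u)+B^*(v,\eps_v)=v-u$.

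(iii) Every $x$ with $\eps_x>0$ belongs to a pair as in (ii) whose other member $\sigma(x)$ has rate at most $\rho\eps_x$.

(iv) If $K\ge1$, there is an analytic function $\kappa_0(t,z)=A(t)z^2+O(z^3)$ such that $t^\pm+\kappa_0(t^\pm,z^\pm)=\theta\pm B^*(\theta,\eps)$. Moreover (\ref{Bexp}) holds.
\end{lemma}

\textbf{Proof.} Suppose first that $\psi_0(K,\theta_*)<0$, which is always so if $K=0$. By (\ref{LR}), $0\le-L'<R'$ at $\theta_*$. The function
\[
h(u,w)=R^{-1}\big(L(w)+R(w)-L(u)\big)
\]
extends holomorphically near $(\theta_*,\theta_*)$. It satisfies $h(w,w)=w$ and $\partial_uh(\theta_*,\theta_*)=-L'/R'\in[0,1)$. Hence there is $\rho_0<1$ such that $|h(u,w)-w|\le\rho_0|u-w|$ for complex $u,w$ with $|w-\theta_*|$ and $|u-w|$ small. With $u_0=u$ and $u_{j+1}=h(u_j,w)$, the series
\[
\beta(u,w)=\sum_{j\ge0}(-1)^j(u_{j+1}-u_j)
\]
converges uniformly there. So $\beta$ is analytic, $\beta(w,w)=0$, and
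\begin{equation}
\beta(u,w)+\beta(v,w)=v-u\quad\text{whenever}\quad L(u)+R(v)=L(w)+R(w).\label{fe}
\end{equation}

Given $(\theta,\eps)$, let $w$ be the solution near $\theta_*$ of $p(K,w)=(1-\eps)p(K,\theta)$. Then $0\le w-\theta=O(\eps)$, and (\ref{chain}) reads $\theta_{j+1}=h(\theta_j,w)$. Since $h(\cdot,w)$ is a nondecreasing contraction on the reals near $w$, the $\theta_j$ increase to $w$ with nonincreasing steps. Thus $B^*(\theta,\eps)=\beta(\theta,w)\ge0$, and (i) follows.

If $\psi_0(K,\theta_*)>0$, then $0<R'<-L'$. In this case interchange $L$ and $R$ in the definition of $h$, and change the sign of $\beta$. The $\theta_j$ now decrease to $w$, and (\ref{fe}), the identity $B^*=\beta$ and (i) follow as before. The rest of the proof covers both cases.

(ii) The signs of $\eps_u$ and $\eps_v$ follow from (\ref{LR}), because $R(v)>R(u)$ and $L(u)\ge L(v)$. The functions $f_x$ of the two points are $b\,p(k,u)/p(K,u)$ and $b\,p(k,v)/p(K,v)$. They agree at $K$. By A2, the first is the larger for $k<K$ and the second for $k>K$. Hence $W=b(L(u)+1+R(v))=1$. Both points lead to the same $w$, given by $p(K,w)=b$, so (\ref{fe}) gives the last assertion.

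(iii) Take $\{u,v\}=\{\theta_0,\theta_1\}$. The two rates are $1-p(K,w)/p(K,\theta_j)$, $j=0,1$. We have $|\theta_1-w|\le\rho_0|\theta_0-w|$, and $p(K,\cdot)$ has a nonzero derivative at $\theta_*$. So any $\rho\in(\rho_0,1)$ works in a small enough neighborhood.

(iv) For $(t,z)$ near $(\theta_*,0)$ define $\ell,r$ by (\ref{coord}), and put $u=L^{-1}(\ell)$, $v=R^{-1}(r)$ and $w=(L+R)^{-1}(\ell+r)$, using the local inverse. By (\ref{fe}) we may define an analytic function $\kappa_0$ by
\begin{equation}
t+\kappa_0(t,z)=u+\beta(u,w)=v-\beta(v,w).\label{k0}
\end{equation}
By (\ref{ext}), $u=\theta$ for $G^+$ and $v=\theta$ for $G^-$. In both cases $p(K,w)=(1-\eps)p(K,\theta)$. This gives $t^\pm+\kappa_0(t^\pm,z^\pm)=\theta\pm B^*$. Adding the two identities and using (\ref{BU}),
\[
\kappa_0(t^+,z^+)+\kappa_0(t^-,z^-)=\frac{g''}{g'}\tau^2+O(\tau^3).
\]
Since $\kappa_0(t,0)=0$, we can write $\kappa_0=A_1(t)z+A_2(t)z^2+O(z^3)$. By (\ref{zpm}), the terms of order $\tau$ give $A_1(R'-L')=0$ for all $\theta$ near $\theta_*$, so $A_1\equiv0$. The terms of order $\tau^2$ then give $A_2=A$. Substituting in $B^*=t^+-\theta+\kappa_0(t^+,z^+)$ yields (\ref{Bexp}).\hfill$\square$

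\subsection{Proof of Theorem \ref{thDom}}\label{appT}

We need a standard cutoff construction.

\begin{lemma}\label{lemC}
Let $J\subset\mathbb R$ be open, let $V\subset J\times\mathbb R$ be an open set containing $J\times\{0\}$, and let $\eta:J\to(0,1]$ be continuous. Suppose that $\zeta\in C^m(V)$ and its derivatives up to order $m$ vanish on $J\times\{0\}$. Then there is $\chi:\mathbb R^2\to[0,1]$, equal to $1$ near $J\times\{0\}$ and to $0$ outside $V$, such that $\chi\zeta$, extended by zero, is in $C^m(\mathbb R^2)$. Its derivatives up to order $m$ are bounded by $\eta(t)$ on $V$, and vanish outside $V$ and on the axis $z=0$.
\end{lemma}

\textbf{Proof.} Let $(\varphi_i)_{i\ge1}$ be a smooth, locally finite partition of unity on $J$ with compact supports. Let $\xi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $[-1,1]$. For small $d_i$ the function $\zeta_i=\varphi_i(t)\xi(z/d_i)\zeta$ has compact support in $V$. The derivatives of $\zeta$ of order $j\le m$ are $o(|z|^{m-j})$, uniformly on the support of $\varphi_i$. By Leibniz's rule, $\|\zeta_i\|_{C^m}\to0$ as $d_i\to0$. Choose $d_i$ so that this norm is at most $2^{-i}\min_{\operatorname{supp}\varphi_i}\eta$. Then $\sum\zeta_i$ converges in $C^m$, and $\chi=\sum\varphi_i(t)\xi(z/d_i)$ has the stated properties.\hfill$\square$

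\medskip
\textbf{Construction.} Let $J$ be the set of $t\in\bigcup_{K\ge1}I_K$ with $g''(t)\ne0$, and let $J_0$ be the set of its regular points. The local functions $\kappa_0$ are all given by (\ref{k0}), so they define one analytic function near $J_0\times\{0\}$. Apply Lemma \ref{lemC} over $J_0$, with $m=2$, to $\kappa_0-A(t)z^2$, and call the cutoff $\chi_0$. On $J\times\mathbb R$ put
\[
\kappa_1=A(t)z^2+\chi_0\cdot(\kappa_0-A(t)z^2).
\]
This function is $C^2$ and equals $\kappa_0$ near $J_0\times\{0\}$. It is $A(t)z^2+o(z^2)$, locally uniformly in $t\in J$.

Now apply Lemma \ref{lemC} over $J$, with $m=1$, to $\kappa_1$, and put $\kappa=\chi\kappa_1$. The set $V$ and the bound $\eta$ are chosen below.

Since $z=0$ at $G=F_\theta$, $T^*$ is Fisher-consistent. It is clearly continuous at those $G\in\mathcal P$ for which $U(G)$ lies in some $I_K$. At any other $G\in\mathcal P$, $U$ is continuous, $z$ is locally bounded and $\kappa(U(G),\cdot)=0$. So $T^*$ is continuous there as well.

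\medskip
\textbf{Choice of $V$.} Let $t_*\in J\cap I_K$. By (\ref{BU}) and (\ref{zpm}), uniformly for $\theta$ near $t_*$,
\begin{equation}
t^\pm+\kappa_1(t^\pm,z^\pm)-\theta=\pm\big(\tau+Q(\theta)\tau^2\big)+o(\tau^2).\label{k1}
\end{equation}
Since $|Q|<|g''|/(2g')$ at $t_*$, for $(\theta,\eps)$ near $(t_*,0)$ we get
\begin{equation}
|t^\pm+\kappa_1(t^\pm,z^\pm)-\theta|\le B_U(\theta,\eps).\label{dom}
\end{equation}

Conversely, take any $\theta>0$ and $\eps<1/2$, and suppose that $(t^+,z^+)$ is close to $(t_*,0)$. Then $k_0(G^+)=K$, and (\ref{ext}) and (\ref{coord}) give
\[
L(\theta)=L(t^+)+z^+,\qquad R(\theta)+s=R(t^+)+z^+.
\]
As $L$ is strictly monotone on $(0,\omega)$, $\theta$ is close to $t_*$. Then $s$, and hence $\eps$, is close to $0$. The same holds for $(t^-,z^-)$, using the monotonicity of $R$. We can therefore take for $V$ a union of small discs centered on $J\times\{0\}$ such that, for either sign, (\ref{dom}) holds whenever $(t^\pm,z^\pm)\in V$.

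\medskip
\textbf{Monotonicity.} Fix $K\ge1$. On the square $0<a,c<1/2$, the map $(a,c)\mapsto(t,z)$ is a diffeomorphism onto a neighborhood of $I_K\times\{0\}$. From $g(t)=K+(c-a)/(2b)$, the partial derivatives of $t$ are
\[
t_a=-\frac{1-2c}{2b^2g'(t)}<0,\qquad t_c=\frac{1-2a}{2b^2g'(t)}>0.
\]
Let $M(t)$ be one plus the value of $\max(|z_a/t_a|,|z_c/t_c|)$ at $(t,0)$. Shrink $V$ so that this maximum is at most $M(t)$ on $V$, and take $\eta=1/(1+M)$. Then
\[
\frac{\partial T^*}{\partial c}=t_c\Big(1+\kappa_t+\kappa_z\frac{z_c}{t_c}\Big)\ge0,
\]
and in the same way $\partial T^*/\partial a\le0$.

Let $G_0,G_1\in\mathcal P$ with $G_1$ stochastically larger, and move along the segment from $G_0$ to $G_1$. Since $U$ is nondecreasing, the segment splits into finitely many intervals on each of which $U$ either stays in one $I_K$ or equals an endpoint of one. If $U\in I_K$ with $K\ge1$, then $a$ is nonincreasing and $c$ is nondecreasing, so $T^*$ is nondecreasing. On the other intervals $T^*=U$. By continuity, $T^*(G_0)\le T^*(G_1)$. Thus Lemma \ref{lemMon} applies to $T^*$.

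\medskip
\textbf{The bias.} If $(t^\pm,z^\pm)\notin V$, then $T^*(G^\pm)=t^\pm$. Otherwise $T^*(G^\pm)$ lies between $t^\pm$ and $t^\pm+\kappa_1(t^\pm,z^\pm)$. All these values are within $B_U(\theta,\eps)$ of $\theta$, which proves (a).

Since $\chi=1$ near $J\times\{0\}$, (c) follows from (\ref{k1}), and (b) for $K\ge1$ follows from Lemma \ref{lemS}(iv).

For $K=0$ we have $T^*=U$, which solves $p(0,U)=b$. Passing from $F_\theta$ to $G^+$ lowers $b$ by $\eps p(0,\theta)$, so $t^+-\theta=\theta_1-\theta=B^*$. Passing to $G^-$ raises $b$ by $\eps(1-p(0,\theta))$. Now $p(0,\theta_*)>1/2$, and $p(0,\cdot)$ has a nonzero derivative by (\ref{LR}). Hence $0\le\theta-t^-\le t^+-\theta$ near $(\theta_*,0)$, which completes (b).\hfill$\square$

\subsection{Proof of Theorem \ref{thMain}(a)}\label{appA}

We first construct a function $B$ that satisfies (\ref{two}) as tightly as possible, working upwards in $\eps$. The construction resembles that of extremal functions on a metric space (Isbell 1964). The estimator is then obtained by intersecting intervals, as in Lepski (1990); see Jain et al.\ (2022) for this device with unknown contamination.

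The function $W$ is continuous, and is nonincreasing in each rate. For each $x$ the set $Y(x)=\{y:y\sim x,\ \eps_y\le\eps_x\}$ is compact. Indeed, for $\eps_y\le\eps_x$ and all $k$,
\[
W(x,y)\ge(1-\eps_x)\big(F_{\theta_x}(k)+1-F_{\theta_y}(k)\big).
\]
By A3, for a large fixed $k$ the right side exceeds $1$ when $\theta_y$ is near $\omega$.

If $y\in Y(x)$, a common element of the two neighborhoods shows that $|p(0,\theta_x)-p(0,\theta_y)|\le2\eps_x$. The function $p(0,\cdot)$ is strictly decreasing, so $\max_{y\in Y(x)}D(x,y)\to0$ as $\eps_x\to0$ with $\theta_x$ fixed. Its derivative is negative on $(0,\omega)$, so for $x$ near any $(\theta_*,0)$ with $\theta_*>0$ we also have
\begin{equation}
D(x,y)\le C\eps_x\quad\text{for all }y\in Y(x).\label{loc}
\end{equation}

\textbf{The function $B$.} For $m\ge1$ define, by induction on $\lfloor m\eps_x\rfloor$,
\[
B_m(x)=\sup\big(\{0\}\cup\{D(x,y)-B_m(y):\ y\sim x,\ \eps_y\le\eps_x-1/m\}\big).
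\]
Each $B_m$ is finite and is nondecreasing in the rate. On a separable metric space, every sequence of extended real functions has a $\Gamma$-convergent subsequence (Dal Maso 1993, Chapter 8). Thus there is $B:\mathcal X\to[0,\infty]$ such that, along a subsequence,
\begin{itemize}
\item[($\Gamma$1)] $x_m\to x$ implies $\liminf B_m(x_m)\ge B(x)$;
\item[($\Gamma$2)] for each $x$ there is $x_m\to x$ with $B_m(x_m)\to B(x)$.
\end{itemize}
Lowering the rates of a sequence from ($\Gamma$2) and applying ($\Gamma$1) shows that $B$ is nondecreasing in the rate. We claim that
\begin{align}
&B(x)+B(y)\ge D(x,y)\quad\text{if }W(x,y)<1\text{ and }\eps_x,\eps_y>0,\label{feas}\\
&B(x)+B(y)\le D(x,y)\quad\text{for some }y\in Y(x),\text{ if }B(x)>0.\label{tight}
\end{align}

For (\ref{feas}), let $\eps_y\le\eps_x$, and take $x_m\to x$ and $y_m\to y$ as in ($\Gamma$2). Obtain $\tilde y_m$ by lowering the rate of $y_m$ by a small fixed amount. For large $m$ we have $\tilde y_m\sim x_m$, and the rate of $\tilde y_m$ is at least $1/m$ below that of $x_m$. Hence
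\[
B_m(x_m)+B_m(y_m)\ge B_m(x_m)+B_m(\tilde y_m)\ge D(x_m,y_m),
\]
and (\ref{feas}) follows in the limit.

For (\ref{tight}), ($\Gamma$1) gives $B_m(x)>0$ for large $m$. So there is $y_m\in Y(x)$ with $B_m(x)+B_m(y_m)\le D(x,y_m)+1/m$. Pass to a convergent subsequence of $(y_m)$ and apply ($\Gamma$1) to both terms.

By (\ref{tight}), $B(x)\le\max_{y\in Y(x)}D(x,y)$. Hence $B$ is finite, and $B(\theta,\eps)\to0$ as $\eps\to0$.

\medskip
\textbf{The estimator.} Let $p_n$ be the empirical density, and put $e_n(x)=\sum_k(f_x(k)-p_n(k))_+$. Under $G\in N_{\eps_x}(\theta_x)$, $np_n(k)$ is stochastically at least as large as a binomial variable with parameters $n$ and $f_x(k)$. Therefore
\[
\mathrm E_G\,e_n(x)\le r_n(\theta_x),\qquad r_n(\theta)=\sum_k\min\big\{p(k,\theta),(p(k,\theta)/n)^{1/2}\big\}.
\]
The continuous functions $r_n$ decrease to $0$, uniformly on compact sets by Dini's theorem. A diagonal argument gives $\eta_n\to0$ with $\eta_n\ge n^{-1/2}$ and $r_n(\theta)/\eta_n\to0$ for every $\theta$.

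For $x\in\mathcal X$, let $x'$ have the same parameter and the larger rate determined by $f_{x'}=f_x/(1+3\eta_n)$. Put
\[
\mathcal X_n=\{x:\ e_n(x)\le\eta_n,\ \eps_{x'}<1/2\}.
\]
For $x,y\in\mathcal X_n$ we have $W(x,y)\le1+e_n(x)+e_n(y)\le1+2\eta_n$, so $W(x',y')<1$. By (\ref{feas}), the intervals $[\theta_x-B(x'),\theta_x+B(x')]$, $x\in\mathcal X_n$, intersect pairwise. Hence they all contain
\[
T^\circ_n=\sup\big(\{0\}\cup\{\theta_x-B(x'):x\in\mathcal X_n\}\big).
\]
By Markov's inequality, $\mathrm P_G(x\in\mathcal X_n)\to1$ for every $G\in N_{\eps_x}(\theta_x)$. Consequently
\begin{equation}
B_{T^\circ}(\theta,\eps)\le B(\theta,\tilde\eps)\ \text{ for all }\tilde\eps\in(\eps,1/2),\qquad B_{T^\circ}(\theta,0)=0.\label{att}
\end{equation}

\textbf{Optimality.} Let $x=(\theta,\eps)$ and suppose that $B_T(x)<B_{T^\circ}(\theta,\eps-)-\delta$. By (\ref{att}) there is $x_1=(\theta,\eps_1)$ with $\eps_1<\eps$ and $B(x_1)>B_T(x)+\delta$. Take $y_1\in Y(x_1)$ as in (\ref{tight}). We shall find $y\sim x$, with the same parameter as $y_1$ and no larger rate, such that $B_{T^\circ}(y)\le B(y_1)$.

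If $\eps_{y_1}=0$, take $y=y_1$. If $\eps_{y_1}>0$, then $W(x,y_1)<1$. Indeed, either $f_{x_1}\le f_{y_1}$ everywhere, and then $W(x,y_1)=1-\eps_{y_1}$, or else $W(x,y_1)<W(x_1,y_1)\le1$. So we may obtain $y$ by slightly lowering the rate of $y_1$, and apply (\ref{att}). In both cases $\eps_y<\eps$, and (\ref{two}) gives
\[
B_T(y)\ge D(x,y)-B_T(x)\ge B(x_1)+B(y_1)-B_T(x)>B_{T^\circ}(y)+\delta.
\]
This is (\ref{opt}).\hfill$\square$

\subsection{Proof of Theorem \ref{thMain}(b) and (c)}\label{appBC}

\textbf{(b)} The expansion was proved in Lemma \ref{lemS}. Let $T^\circ$ be any bias-optimal estimator, and put $\Delta=B_{T^\circ}-B_{T^*}$. We work in a neighborhood of $(\theta_*,0)$ where $B_{T^*}=B^*$ and where Lemma \ref{lemS} and (\ref{loc}) hold. For $\delta>0$ we have two implications.

First, suppose that $\Delta(y)<-\delta$. Then $B^*(y)>\delta$, so $\eps_y>0$. Lemma \ref{lemS}(ii)--(iii) and (\ref{two}) give $\Delta(\sigma(y))>\delta$.

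Second, suppose that $\Delta(x)>\delta$. For $\tilde\eps>\eps_x$ close enough to $\eps_x$, the continuity of $B^*$ gives
\[
B_{T^\circ}(\theta_x,\tilde\eps-)\ge B_{T^\circ}(x)>B_{T^*}(\theta_x,\tilde\eps)+\delta.
\]
By (\ref{opt}) with $T=T^*$, there is $y\sim(\theta_x,\tilde\eps)$ with $\eps_y<\tilde\eps$ and $\Delta(y)<-\delta$.

Fix $\rho_1\in(\rho,1)$, and suppose that $\Delta(y_0)<-\delta$. The two implications and (\ref{loc}) produce $y_1$ with
\[
\Delta(y_1)<-\delta,\qquad\eps_{y_1}\le\rho_1\eps_{y_0},\qquad D(y_0,y_1)\le2C\eps_{y_0}.
\]
If $y_0$ lies in a smaller neighborhood of $(\theta_*,0)$, which does not depend on $\delta$, this step can be repeated indefinitely without leaving the original neighborhood. Then $\delta<B^*(y_j)\le C\rho_1^j\eps_{y_0}$ for all $j$, which is impossible. Hence $\Delta\ge0$ near $(\theta_*,0)$. The second implication and (\ref{loc}) now exclude $\Delta>0$ in a still smaller neighborhood.

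\medskip
\textbf{(c)} For $m\ge2$ let $E_m$ be the set of regular $\theta$ such that $B_T(\theta,\eps)<B_{T^*}(\theta,\eps)$ for all $0<\eps<1/m$. By monotonicity in $\eps$, $B_T(\theta,0)=0$ on $E_m$.

Suppose that $\theta_*\in E_m$ is a limit of other points of $E_m$. Apply Lemma \ref{lemS}(ii) to the pair $u<v$ formed by $\theta_*$ and one of these points. If the two are close enough, then $0<\eps_u<1/m$ and $0\le\eps_v<1/m$, and Theorem \ref{thDom}(b) gives
\[
B_T(u,\eps_u)+B_T(v,\eps_v)<B^*(u,\eps_u)+B^*(v,\eps_v)=v-u.
\]
This contradicts (\ref{two}). So every point of $E_m$ is isolated, and $E_m$ is countable. The assertion holds at every regular $\theta$ outside $\bigcup_mE_m$.\hfill$\square$

\subsection{Proof of Theorem \ref{thAs}}\label{appAs}

\textbf{(a)} With probability tending to one, $k_0(F_n)=K$. The coordinates $(t_n,z_n)$ of $F_n$ are then smooth functions of the three empirical frequencies, and both $t_n-\theta$ and $z_n$ are $O_p(n^{-1/2})$. The $C^1$ function $\kappa$ and its gradient vanish on $z=0$. Hence $\kappa(t_n,z_n)=o_p(n^{-1/2})$.

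Differentiating $g(t)=K+(c-a)/(2b)$ shows that $t_n$ is asymptotically linear. Its influence function equals $\gamma(\theta)\operatorname{sign}(k-K)$ for $k\ne K$, and $\gamma(\theta)(a-c)/b$ for $k=K$. The central limit theorem gives the result.

\medskip
\textbf{(b)} Take $T^\circ$ and $\eta_n$ from Section \ref{appA}. Under $F_\theta$, the point $x=(\theta,0)$ belongs to $\mathcal X_n$ with probability tending to one. On this event $|T^\circ_n-\theta|\le B(x')=O(\eta_n)$, by (\ref{tight}) and (\ref{loc}).

Put $\tilde T_n=T^*(F_n)$ if $|T^*(F_n)-T_n^\circ|\le\eta_n^{1/2}$, and $\tilde T_n=T_n^\circ$ otherwise. Since $|\tilde T_n-T_n^\circ|\le\eta_n^{1/2}\to0$, $\tilde T$ has the same maximum bias as $T^\circ$, and so it is bias-optimal. By (a), and because $\eta_n\ge n^{-1/2}$, we have $\tilde T_n=T^*(F_n)$ with probability tending to one under $F_\theta$.\hfill$\square$

\bigskip
\noindent\textbf{References}
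\medskip

Cho, M., Luo, Y. and Gao, C. (2025). Robust confidence intervals for a binomial proportion: local optimality and adaptivity. arXiv:2509.05568.

Choi, K.P. (1994). On the medians of gamma distributions and an equation of Ramanujan. \emph{Proceedings of the American Mathematical Society}, \textbf{121}, 245--251.

Dal Maso, G. (1993). \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, Boston.

Donoho, D.L. and Liu, R.C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, \textbf{16}, 552--586.

Hampel, F.R. (1974). The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, \textbf{69}, 383--393.

He, X. and Simpson, D.G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Annals of Statistics}, \textbf{21}, 314--337.

Huber, P.J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, \textbf{35}, 73--101.

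Isbell, J.R. (1964). Six theorems about injective metric spaces. \emph{Commentarii Mathematici Helvetici}, \textbf{39}, 65--76.

Jain, A., Orlitsky, A. and Ravindrakumar, V. (2022). Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.

Kohl, M. (2005). \emph{Numerical Contributions to the Asymptotic Theory of Robustness}. Dissertation, Universit\"at Bayreuth.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics}, \textbf{1}, 277--330.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, \textbf{35}, 454--466.

Maronna, R.A. and Yohai, V.J. (2019). Optimal robust estimators for families of distributions on the integers. arXiv:1911.03982.

Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer, New York.

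\end{document}
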